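# The Regret of Regularized Greedy Bandits at Every Gap and Horizon

Claude

*Autonomous unpublished manuscript*

> Many sequential experiments add pseudo-observations to each alternative and then choose the one that looks best. Zhou, Li and Wang (2026) bounded the regret of this regularized greedy policy for Bernoulli arms when the regularization is large and the gaps shrink at a prescribed rate. Their upper and lower bounds differ by the entire transient cost. We prove bounds that agree up to constant factors for all gaps, all horizons and all feasible parameters. We also determine the regret up to a factor $1+o(1)$ in every regime in which the horizon grows. For the classical greedy policy we obtain the exact coefficient of linear regret. Finally, we solve the oracle calibration problem to first order. The smallest regret over feasible parameters is an explicit multiple of $\sqrt{\log T}$, whereas any fixed baseline above the best mean costs at least order $\log T$.

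## 1. Introduction

A platform testing page designs, or a clinic comparing treatments, usually knows roughly how long its experiment will last. It may then accept a small chance of settling on the wrong alternative in exchange for less exploration. To make this exchange deliberately, it needs to know the size of both costs at its own horizon.

Regularized greedy policies are a simple way to make the exchange. An arm with $S$ successes in $N$ pulls receives the score $(S+\alpha)/(N+\beta)$, and the highest score is played. Larger pseudo-counts make commitment to a poor arm less likely, but they also keep poor arms in play for longer.

Zhou, Li and Wang (2026) analyzed this policy for Bernoulli means $p_1\ge\dots\ge p_K$. With $\Delta_1=\alpha-p_1\beta$, they proved
$$
R_{\rm linear}(1-o(1))-o(1)\le R(T)\le \big(R_{\rm linear}+(K-1)\Delta_1\big)(1+o(1)), \tag{1}
$$
where $R_{\rm linear}$ is the regret caused by permanent commitment to a suboptimal arm. The result is stated for fixed $T$ as $\Delta_1\to\infty$. It assumes that $\beta=O(\Delta_1)$ and that every nonzero pairwise gap has order $\Delta_1^{-\kappa}$ for one $\kappa\in(1/2,1)$.

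This leaves three questions open. The lower bound has no transient term, so (1) does not say how much of $(K-1)\Delta_1$ is actually paid. The gap condition excludes every fixed instance, although calibration is carried out on fixed instances. The condition on $\beta$ excludes the boundary $\alpha=p_1\beta$, toward which their calibration criterion points.

We answer all three. Our main theorem gives, with no asymptotic assumption,
$$
R(T)\asymp T\sum_i\delta_i\rho_i+\min\{\delta_KT,\,D\},\qquad D=1+\frac{T\Delta_1}{T+\beta}+\sqrt{\frac{T\beta}{T+\beta}},
$$
where $\delta_i=p_1-p_i$ and $\rho_i$ is an explicit exponential. The theorem also supplies the leading constants. The square-root term in $D$ has no counterpart in (1), and it determines the optimal calibration.

### 1.1. Literature Review

The closest work is Zhou, Li and Wang (2026). We use their model, their reduction of absorption to a comparison of score minima, and their two-sided Lundberg bound. Random-walk crossing estimates and minima of empirical means were used earlier for greedy policies by Bayati et al. (2020) and Jedor et al. (2021). Brezzi and Lai (2000) studied permanent commitment under the Gittins rule. For myopic agents with confidence parameter $\eta$, Banihashem et al. (2023) proved a failure probability of at least $e^{-O(\eta)}$, and regret $O(Te^{-\Omega(\eta)}+\eta)$ for optimistic agents. These bounds do not identify the first-order regret of a given instance.

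First-order formulas are known for upper confidence bound policies. Kalvit and Zeevi (2021) and Han et al. (2024) obtain them by equalizing noiseless indices, and we borrow this idea for short horizons. Their formulas apply when commitment errors contribute negligibly, which is not the case here. Diffusion limits for bandit policies with small gaps appear in Fan and Glynn (2021) and Kuang and Wager (2024).

Two classical tools also enter. Viewing an index policy as lowering a common level goes back to Mandelbaum (1986) and Weber (1992). Our exact one-arm laws come from the identities of Sparre Andersen (1954) and Spitzer (1956).

### 1.2. Our Contributions

First, we close the envelope (1) and remove its scaling assumptions (Section 2). The result holds arm by arm and includes the classical greedy policy. For that policy the earlier upper and lower bounds have different slopes in $T$. We find the exact slope, with a remainder of optimal order.

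Second, we minimize the regret itself over the feasible parameters (Section 3). The optimum is attained on the boundary excluded from the earlier analysis. We also give a fixed instance on which calibrating from (1) produces polynomial regret.

Section 4 concludes. Proofs are in the electronic companion.

## 2. Characterizing Regret for Bernoulli Bandits

### 2.1. Problem Setup

Fix $K\ge2$ and $\epsilon\in(0,1/2)$. The arms have means $1-\epsilon\ge p_1\ge\dots\ge p_K\ge\epsilon$, with $p_1>p_K$. Each arm has an independent Bernoulli reward stream, and $S_i(n)$ is the sum of the first $n$ rewards of arm $i$. Let $N_i(T)$ be the number of pulls of arm $i$ by time $T\ge K$. The regret is
$$
R(T)=\sum_i\delta_i\,\mathbb E N_i(T),\qquad \delta_i=p_1-p_i .
$$
The symbols $\lesssim$, $\asymp$ and $C$ involve constants that depend only on $K$ and $\epsilon$. We write $x\sim y$ for $x/y\to1$. A positive number divided by zero is $\infty$.

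### 2.2. Regularized Greedy Policies

After $n\ge1$ pulls, arm $i$ has score
$$
\widehat p_i(n)=\frac{S_i(n)+\alpha}{n+\beta}.
$$
The policy pulls every arm once. It then always pulls an arm of highest score, with uniform tie-breaking. As in Zhou, Li and Wang (2026), the parameters are *feasible* if $\alpha\ge p_1\beta\ge0$, and we assume this throughout. Pure greedy is $\alpha=\beta=0$.

Let $Q_i$ be the event that only arm $i$ is pulled from some time on, and put $R_{\rm linear}(T)=T\sum_i\delta_i\mathbb P(Q_i)$.

### 2.3. A Matching Two-Sided Regret Envelope

Define
$$
b(c)=\alpha-\beta c,\qquad \Delta_i=b(p_i),\qquad h=\frac{T}{T+\beta},
$$
$$
D=1+h\Delta_1+\sqrt{h\beta},\qquad D_i=1+\Delta_i+\sqrt\beta,\qquad \mu_i=\min\{T,D/\delta_i\}.
$$
We call $D$ the *effective margin*. It is the order of the regret paid to discard a clearly inferior arm.

For $0<c<p_j$, let $\theta_j(c)$ be the positive root of
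$$
(1-p_j)e^{\theta c}+p_je^{-\theta(1-c)}=1,
$$
and let $\theta_j(c)=0$ for $c\ge p_j$. Put
$$
F_j(c)=e^{-\theta_j(c)b(c)},\qquad \rho_i=\prod_{j\ne i}F_j(p_i)=\exp\Big\{-\Delta_i\sum_j\theta_j(p_i)\Big\}.
$$

The leading constants come from a Brownian model of the best $k$ arms. In the theorem, these will be the arms whose gaps are $O(1/D)$. Suppose $\alpha>0$, let $\sigma^2=p_1(1-p_1)$, and let $Z_1,\dots,Z_k$ be independent standard Brownian motions. Define
$$
H_j(c)=\inf\{u>0:(c-p_j)u-\sigma Z_j(u)>b(c)\},\qquad H_{-i}=\sum_{j\le k,\ j\ne i}H_j ,
$$
$$
\chi(t)=\inf\Big\{c:\sum_{j\le k}H_j(c)\le t\Big\},\qquad V_i(t)=\sup_c\,\min\{H_i(c),\,t-H_{-i}(c)\}.
$$
When these arms share $t$ pulls, $\chi(t)$ is the score level they reach and $V_i(t)$ is the share of arm $i$. Set
$$
B(t)=\mathbb E\,b(\chi(t)),\qquad G_i(t)=\mathbb E V_i(t)\quad(i\le k),\qquad n_i(t)=\frac{B(t)}{\delta_i+kB(t)/t}\quad(i>k).
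$$
Let $t_*\in[kT/K,T]$ be the unique solution of $t+\sum_{i>k}n_i(t)=T$.

**Theorem 1 (Matching regret envelope).**

1. **All parameters.** *For every instance, every feasible $(\alpha,\beta)$, every $T\ge K$ and every arm, $\mathbb EN_i(T)\asymp T\rho_i+\mu_i$. Hence*
$$
R(T)\asymp T\sum_i\delta_i\rho_i+\min\{\delta_KT,D\}.
$$

2. **Growing regularization.** *Let the means, parameters and horizon vary so that $T\to\infty$ and $D\to\infty$. Suppose $\delta_iD=O(1)$ for $i\le k$ and $\delta_iD\to\infty$ for $i>k$. Then*
$$
\mathbb EN_i(T)\sim\begin{cases}G_i(t_*),&i\le k,\\ T\,\mathbb P(Q_i)+n_i(t_*),&i>k.\end{cases}
$$
*Consequently,*
$$
R(T)\sim T\sum_{i>k}\delta_i\mathbb P(Q_i)+\sum_{i>k}\delta_in_i(t_*)+\sum_{i\le k}\delta_iG_i(t_*). \tag{2}
$$

3. **Bounded regularization and pure greedy.** *For every instance, every feasible $(\alpha,\beta)$ and every $T\ge K$,*
$$
|R(T)-R_{\rm linear}(T)|\lesssim\delta_KD_1\sqrt T .
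$$
*If $D_1$ is bounded, then $R(T)=R_{\rm linear}(T)\,(1+O(T^{-1/2}))$, uniformly in the means.*

The probabilities $\mathbb P(Q_i)$ are computed exactly in Theorem 4. The first two sums in (2) are the linear and transient costs. The third is the cost of arms too close to the best for the policy to separate, and it vanishes when the first $k$ arms are optimal.

Parts 2 and 3 cover all cases. Any sequence with $T\to\infty$ has a subsequence on which either Part 2 applies for some $k$, or $D$ is bounded. In the latter case $D_1$ is bounded too.

The Brownian quantities reduce to inverse Gaussian laws. With $\Phi$ the standard normal distribution function, let
$$
\Psi(t;x,v)=\Phi\Big(\frac{vt-x}{\sigma\sqrt t}\Big)+e^{2xv/\sigma^2}\Phi\Big(\frac{-vt-x}{\sigma\sqrt t}\Big)
$$
for $x>0$, and let $\Psi=1$ for $x\le0$. The Bachelier–Lévy formula says that $\mathbb P(H_j(c)\le t)=\Psi(t;b(c),c-p_j)$. Then
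$$
G_i(t)=\int_0^t\!\int_{\mathbb R}\mathbb P\big(H_{-i}(c)<t-u\big)\,d_c\Psi(u;b(c),c-p_i)\,du. \tag{3}
$$
If $\beta=0$, then $B(t)=\alpha$. If $\beta>0$ and the first $k$ arms are optimal, then
$$
B(t)=\int_0^\infty\Psi\big(t;kx,(\Delta_1-x)/\beta\big)\,dx. \tag{4}
$$

### 2.4. Tightness of the Earlier Envelope

In a regime containing that of (1), the transient term is algebraic. Define
$$
f_j(n)=\frac{n\Delta_1}{\Delta_j+\delta_jn}.
$$

**Corollary 2.** *Suppose $T\to\infty$, $\beta=O(\Delta_1)$, and $\delta_i\Delta_1\to\infty$ for every suboptimal arm. Let $n_0$ solve $\sum_jf_j(n_0)=T$. Then*
$$
R(T)\sim R_{\rm linear}(T)+\sum_i\delta_if_i(n_0).
$$

Each $\delta_if_i(n_0)$ lies in $[0,\Delta_1]$. Combined with the evaluation of $\mathbb P(Q_i)$ in Zhou, Li and Wang (2026, Theorem 4), the corollary therefore gives (1) when $T\to\infty$. For bounded $T$, both $R(T)$ and $R_{\rm linear}(T)$ tend to zero under their assumption, and (1) is immediate.

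Under their assumption, with a unique best arm, the corollary also shows when each side of (1) is sharp. The upper side is sharp exactly when $T\delta_2/\Delta_1\to\infty$. The lower side is sharp only at horizons superpolynomial in $\Delta_1$.

### 2.5. Proof Roadmap: Common Levels, Absorbing Probabilities and Abandonment Costs

Let
$$
\tau_j(c)=\inf\{n\ge1:\widehat p_j(n)<c\},\qquad M_j=\inf_{n\ge1}\widehat p_j(n).
$$
These variables are independent across arms. The following observation relates them to the allocation at a finite time.

**Lemma 3 (Common level).** *Fix $c\in\mathbb R$. If $T\le\sum_j\tau_j(c)$, then $N_j(T)\le\tau_j(c)$ for all $j$. If $T\ge\sum_j\tau_j(c)$, then $N_j(T)\ge\tau_j(c)$ for all $j$. In both cases $N_i(T)$ lies between $\tau_i(c)$ and $T-\sum_{j\ne i}\tau_j(c)$.*

Lemma 3 describes typical trajectories. Expected regret also depends on exponentially rare ones, which the next two theorems control.

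#### 2.5.1. Absorbing Probabilities: Ties and Exact Evaluation

Score minima are discrete, so they can tie. Ties are resolved by the weights
$$
r_j(c)=\exp\Big\{-\sum_{n\ge1}\frac1n\,\mathbb P(S_j(n)=cn)\Big\}.
$$

**Theorem 4 (Absorbing probabilities).** *For every arm $i$, the following hold.*

*(a) With $c$ ranging over the countably many values of $M_i$, and $A$ over sets of arms,*
$$
\mathbb P(Q_i)=\sum_c\sum_{A\ni i}\frac{r_i(c)}{\sum_{j\in A}r_j(c)}\prod_{j\in A}\mathbb P(M_j=c)\prod_{j\notin A}\mathbb P(M_j<c). \tag{5}
$$
*For pure greedy,*
$$
\mathbb P(M_j\ge c)=e^{-\sum_n\frac1n\mathbb P(S_j(n)<cn)},\qquad \mathbb P(M_j>c)=e^{-\sum_n\frac1n\mathbb P(S_j(n)\le cn)}. \tag{6}
$$
*For $\alpha>0$, these two probabilities vanish when $c\ge p_j$. When $c<p_j$, they equal $\mathbb P(\Xi\le b(c))$ and $\mathbb P(\Xi<b(c))$, respectively. Here $\Xi=\sum_{n\ge1}\sum_{0\le m<cn}(cn-m)\Pi_{n,m}$, and the $\Pi_{n,m}$ are independent Poisson variables with means $\mathbb P(S_j(n)=m)/n$.*

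*(b) $\mathbb P(Q_i)\asymp\rho_i$.*

*(c) If $\alpha>0$, then*
$$
\Big|\mathbb P(Q_i)-\int_0^{p_i}\prod_{j\ne i}F_j(c)\,dF_i(c)\Big|\lesssim(\delta_i+1/D_i)\,\rho_i .
$$

Equations (5) and (6) express the slope of pure-greedy regret through binomial probabilities alone. The integral in (c) is accurate to first order whenever $\delta_i\to0$ and $D_i\to\infty$, at any relative rate.

#### 2.5.2. Abandonment Costs and Regret Synthesis

**Theorem 5 (Abandonment costs).**

*(a) For every arm, $\mathbb E[T-N_i(T);Q_i]\lesssim\rho_iD_i\sqrt T$.*

*(b) If $\Lambda:=\delta_iD\ge1$, there is an event $E_i$ such that $\mathbb P(E_i^c)\lesssim e^{-\Lambda}$, $\ \mathbb E[N_i(T)^2;E_i]\lesssim\mu_i^2$, and*
$$
\big|\mathbb E[N_i(T);E_i^c]-T\,\mathbb P(Q_i)\big|\lesssim e^{-\Lambda}(T\rho_i+\mu_i).
$$

Thus the rare trajectories contribute the linear term, with an error that is small at every horizon. On the other trajectories $N_i(T)/\mu_i$ is uniformly integrable, so its limit in distribution suffices. Lemma 3 gives that limit, through a noiseless approximation when $T=o(D^2)$ and a Brownian approximation when $D^2=O(T)$.

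## 3. Horizon-Calibrated Greedy Policies

### 3.1. Oracle Calibration

Suppose the instance and the horizon are known. Since Theorem 1 has matching sides, we can optimize the regret rather than an upper bound on it.

**Proposition 6 (Optimal calibration).** *Fix an instance with exactly $k$ optimal arms. Let $\delta=\delta_{k+1}$ and $\theta=\theta_1(p_{k+1})$. As $T\to\infty$,*
$$
\inf_{\alpha\ge p_1\beta\ge0}R(T)\sim\frac{K-k}{k}\,\sigma\sqrt{\frac{\pi\log T}{8\,\theta\delta}} .
$$
*This value is attained to first order by $\beta=\log T/(k\theta\delta)$ and $\alpha=p_1\beta$. For every fixed tilt $0\le\zeta<1/p_1$,*
$$
\inf_{\alpha\ge0,\ \beta=\zeta\alpha}R(T)\sim\frac{(K-k)(1-p_1\zeta)}{k\theta\,(1-p_{k+1}\zeta)}\log T .
$$

These parameters depend on the means, so there is no conflict with the lower bound of Lai and Robbins (1985). With such information, policies outside this class can even have bounded regret (Bubeck et al., 2013).

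### 3.2. Calibration from the Small-Gap Formula

The oracle rule of Zhou, Li and Wang (2026, Section 3.1) minimizes the upper side of (1) at $\zeta=1/p_1-0.2$. For two arms it chooses
$$
\alpha=\frac{\sigma^2\log T}{2(1-p_1\zeta)\delta}+O(1).
$$
Then $\rho_2$ has order $T^{-\gamma}$, where
$$
\gamma=\frac{\theta\sigma^2(1-p_2\zeta)}{2\delta(1-p_1\zeta)}.
$$
For $p=(0.99,0.5)$ we have $\theta=2\log 99$ and $\gamma\approx0.279$. By Theorem 1, the regret of this rule has order $T^{1-\gamma}$, with exponent about $0.72$, although the minimized bound is logarithmic. This does not contradict (1), which excludes fixed gaps. It shows that calibration on a fixed instance needs the exact root $\theta$.

## 4. Conclusion

The regret of a regularized greedy policy is governed by the absorbing weights $\rho_i$ and the effective margin $D$. These give its order for all feasible parameters, and Theorems 1 and 4 give its leading constant. Like the earlier envelope, our results keep $K$ fixed and the means away from $0$ and $1$. We have not quantified the rate of convergence in (2), and we do not analyze policies that recalibrate during the experiment.

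---

# Electronic Companion

Write
$$
W_j(n)=S_j(n)-p_jn,\qquad L_j=p_j-M_j,\qquad M^*=\max_jM_j,\qquad M_{-i}=\max_{j\ne i}M_j .
$$
For a given arm $j$ and level $c$, let
$$
U_n=cn-S_j(n)=(c-p_j)n-W_j(n).
$$
Then $U_n-b(c)=(c-\widehat p_j(n))(n+\beta)$. Hence $\tau_j(c)$ is the first $n\ge1$ with $U_n>b(c)$.

## A. Score Minima and Boundary Crossing

### A.1. Pathwise Structure

*Proof of Lemma 3.* An arm with exactly $\tau_j(c)$ pulls has score below $c$. An arm $l$ with $1\le N_l<\tau_l(c)$ has score at least $c$. So no arm passes its count $\tau_j(c)$ until all arms have reached theirs. This proves the first two claims. The third follows from $\sum_jN_j(T)=T$. ∎

Almost surely $\widehat p_j(n)\to p_j$ and $\liminf_n W_j(n)=-\infty$. Therefore $0\le M_j<p_j$, and $M_j$ is attained a finite, positive number of times. Define
$$
\nu_j(c)=\sup\{n\in\mathbb N:1\le n\le\tau_j(c),\ \widehat p_j(n)\le c\},\qquad\sup\emptyset=0 .
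$$

**Lemma A.1.** *Almost surely exactly one $Q_i$ occurs. On $Q_i$, we have $M_i=M^*$ and $N_j(\infty)\le\nu_j(M^*)$ for all $j\ne i$.*

*Proof.* The highest current score is always at least $M^*$. It equals $M^*$ at some time, since otherwise no arm would be pulled past its minimum.

Each such time uses a new pair $(j,n)$ with $\widehat p_j(n)=M^*$ and $n<\tau_j(M^*)$. There are finitely many such pairs, because each arm has either $M_j=M^*$ or $\tau_j(M^*)<\infty$.

At the last such time all scores are at most $M^*$. Afterwards the highest score exceeds $M^*$, so the arm selected at that time is selected forever. Every pull after initialization is made from a score of at least $M^*$, which gives the remaining claims. ∎

### A.2. Lundberg Estimates

Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give
$$
\mathbb P\Big(\sup_n\{\pm W_j(n)-yn\}\ge x\Big)\le e^{-8xy},\qquad x\ge0,\ y>0. \tag{A.1}
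$$
Since $L_j\le1$ and $b(M_j)=\Delta_j+\beta L_j$, it follows that
$$
\mathbb P(L_j\ge y)\le e^{-8y(\Delta_j+\beta y)},\qquad\|L_j\|_2\lesssim1/D_j,\qquad\|b(M_j)\|_2\lesssim D_j . \tag{A.2}
$$

**Lemma A.2.**

*(a) The function $\theta_j$ is continuous and nonincreasing, and it is $C$-Lipschitz on $[\epsilon/2,\infty)$. For all $c>0$, we have $\theta_j(c)\ge8(p_j-c)^+$ and $c\,\theta_j(c)\lesssim(p_j-c)^+$.*

*(b) For $c>0$, $\ F_j(c)e^{-c\theta_j(c)}\le\mathbb P(M_j<c)\le\mathbb P(M_j\le c)\le F_j(c)$.*

*(c) If $c\ge\epsilon/2$ and $|c-p_i|\le1/D_i$, then $\mathbb P(M_{-i}<c)\asymp\mathbb P(M_{-i}\le c)\asymp\rho_i$.*

*Proof.* (a) Let $\psi(\theta)=\log\mathbb Ee^{-\theta W_j(1)}$. For $c<p_j$, the root equation reads
$$
p_j-c=\frac{\psi(\theta)}{\theta}=\int_0^1\psi'(s\theta)\,ds .
$$
The right side increases continuously from $0$ to $p_j$. It is at most $\theta/8$ by Hoeffding's lemma.

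The root equation also gives $(1-p_j)e^{\theta c}\le1$, so $c\theta\le\log(1/\epsilon)$. For $c\ge\epsilon/2$ the root is therefore bounded. On that range $\psi''(\theta)\ge\epsilon(1-\epsilon)e^{-\theta}\gtrsim1$, which gives the Lipschitz bound. The last claim follows from the Lipschitz bound if $c\ge\epsilon/2$, and from $p_j-c\ge\epsilon/2$ otherwise.

(b) This is the bound in Zhou, Li and Wang (2026, Theorem 3), and we recall the argument. For $c\ge p_j$ all terms equal one. For $c<p_j$, the process $e^{\theta_j(c)U_n}$ is a mean-one martingale tending to zero. The maximal inequality gives the upper bound. Stopped at $\tau_j(c)$, the martingale is at most $e^{\theta_j(c)(b(c)+c)}$, and optional stopping gives the lower bound.

(c) Feasibility gives $\beta\delta_i\le\Delta_i$. By (a),
$$
|\theta_j(c)b(c)-\theta_j(p_i)\Delta_i|\lesssim\frac{\Delta_i+\beta/D_i}{D_i}+\frac{\delta_i\beta}{D_i}\lesssim1 .
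$$
Now apply (b) and independence. ∎

We record some elementary consequences of the definitions. First,
$$
D\le D_1,\qquad T\le\beta\ \Rightarrow\ T\le2D^2,\qquad T>\beta\ \Rightarrow\ D_1\le2D. \tag{A.3}
$$
Next let $x=\delta_iD_1$. From $\Delta_i=\Delta_1+\beta\delta_i$, the inequality $\beta\delta_i^2\ge\delta_i\sqrt\beta-1/4$, and Lemma A.2(a),
$$
x-2\le\delta_i\Delta_i\le x(1+x),\qquad D_i\le D_1(1+x),\qquad e^{-C\delta_i\Delta_i}\le\rho_i\le e^{-8\delta_i\Delta_i}. \tag{A.4}
$$
Hence
$$
D_i^2e^{-2\delta_i\Delta_i}\lesssim e^{-x}\min\{D_1^2,D_1/\delta_i\},\qquad \rho_iD_i^2\lesssim e^{-2x}\min\{D_1^2,D_1/\delta_i\}. \tag{A.5}
$$

## B. Absorbing Probabilities

This section proves Theorem 4.

### B.1. Exact Formula

We use two classical identities for a random walk $U$ started at zero (Sparre Andersen, 1954; Spitzer, 1956; Feller, 1971, Chapters XII and XVIII). The first is
$$
\mathbb P(U_n\le0\ \ \forall n\ge1)=e^{-\sum_n\frac1n\mathbb P(U_n>0)},\qquad \mathbb P(U_n<0\ \ \forall n\ge1)=e^{-\sum_n\frac1n\mathbb P(U_n\ge0)}. \tag{B.1}
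$$
The second states that, when the drift is negative and $s\ge0$,
$$
\mathbb Ee^{-s\sup_{n\ge0}U_n}=\exp\Big\{\sum_n\frac1n\big(\mathbb Ee^{-sU_n^+}-1\big)\Big\}.
$$
The first identity gives (6). The second says that $\sup_{n\ge0}U_n$ has the law of $\Xi$. This gives the law of $M_j$ for $\alpha>0$, because then $b(c)>0$ for $c<p_j$.

To prove (5), let $J_j$ be the number of times arm $j$ attains $M_j$. Suppose its score equals $c<p_j$. Let $q$ be the probability that the score returns exactly to $c$ before falling below $c$. Decomposing by these returns gives
$$
\mathbb P(U_n\le0\ \ \forall n\ge1)=\frac{\mathbb P(U_n<0\ \ \forall n\ge1)}{1-q}.
$$
So $1-q=r_j(c)$ by (B.1). By the strong Markov property, $\mathbb P(M_j=c,J_j=l)$ is proportional to $q^{l-1}$. Given $M_j=c$, the count $J_j$ is therefore geometric with parameter $r_j(c)$.

Condition on all the minima, and let $c=M^*$ and $A=\{j:M_j=c\}$. Whenever the highest score equals $c$, every arm in $A$ has score exactly $c$. The selections from $A$ at these times are therefore independent and uniform on $A$, even given the streams. The absorbing arm is the first $j\in A$ to receive $J_j$ such selections.

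Generate the selections by independent unit-rate Poisson processes, one for each $j\in A$. The $J_j$-th point of process $j$ is exponential with rate $r_j(c)$, independently across $j$. Thus $i\in A$ absorbs with probability $r_i(c)/\sum_{j\in A}r_j(c)$. This proves (a).

### B.2. Closed-Form Bounds

By Lemma A.1,
$$
\{M_{-i}<M_i\}\subseteq Q_i\subseteq\{M_{-i}\le M_i\}.
$$
Since $M_i<p_i$, Lemma A.2(b) gives $\mathbb P(Q_i)\le\rho_i$.

For the lower bound, take $y=\epsilon/(2D_i)$ and $c=p_i-y$. Condition on a first success and apply (A.1):
$$
\mathbb P(M_i\ge c)\ge p_i\big(1-e^{-8y(b(c)+1-c)}\big)\gtrsim1 .
$$
The last step holds because $y(b(c)+1-c)\gtrsim(1+\Delta_i)/D_i+\beta/D_i^2\gtrsim1$. Multiplying by $\mathbb P(M_{-i}<c)\asymp\rho_i$ proves (b).

For (c), let $\Gamma=\prod_{j\ne i}F_j$. It is continuous, nondecreasing, and at most $\rho_i$ on $(0,p_i]$. The inclusions above, Lemma A.2 and (A.2) give
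$$
0\le\mathbb E\Gamma(M_i)-\mathbb P(Q_i)\lesssim\rho_i\,\mathbb E(p_1-M_i)\lesssim\rho_i(\delta_i+1/D_i).
$$
For $\alpha>0$, the function $F_i$ is a continuous distribution function on $[0,p_i]$. By Lemma A.2,
$$
\sup_c|F_i(c)-\mathbb P(M_i\le c)|\lesssim\sup_{0<y\le1}y\,e^{-8y(\Delta_i+\beta y)}\lesssim1/D_i .
$$
Integration by parts yields $|\mathbb E\Gamma(M_i)-\int\Gamma\,dF_i|\lesssim\rho_i/D_i$. This proves (c). ∎

## C. Abandonment Costs

This section proves Theorem 5. The first step is a bound on late returns that stays valid when the drift vanishes.

### C.1. Late Returns

**Lemma C.1.** *For all arms $i,j$ and all $n\ge0$,*
$$
\mathbb P(\nu_j(c)>n)\lesssim\frac{(1+b(c))F_j(p_i)}{\sqrt{n+1}}\qquad(0\le c\le p_i), \tag{C.1}
$$
$$
\mathbb P(\nu_j(c)>n)\lesssim\frac{D_j}{\sqrt{n+1}}\qquad(0\le c\le p_1). \tag{C.2}
$$

*Proof.* First let $\epsilon/2\le c\le p_1$, and write $b=b(c)\ge0$ and $\theta=\theta_j(c)$. If $\nu_j(c)>n$, then $U$ stays at most $b$ up to time $n$ and reaches $[b,\infty)$ later. Given the first $n$ steps, the latter has probability at most $e^{-\theta(b-U_n)}$. Therefore
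$$
\mathbb P(\nu_j(c)>n)\le F_j(c)\,\widetilde{\mathbb P}\Big(\max_{u\le n}U_u\le b\Big),
$$
where $\widetilde{\mathbb P}$ tilts each increment by $e^{\theta U_1}$.

Under $\widetilde{\mathbb P}$ the increments have nonnegative mean and variance $v\gtrsim1$, since $\theta\lesssim1$. Centering them only increases the last probability, and the centered increments lie in $[-1,1]$. For $n\ge1$, let $\varsigma$ be the exit time of the centered walk from $[-\sqrt n,b]$.

The exit position has mean zero and lies in $[-\sqrt n-1,b+1]$. So the walk exits below with probability at most $(b+1)/\sqrt n$. Also $v\,\mathbb E\varsigma$, the second moment of the exit position, is at most $(b+1)(\sqrt n+1)$. Markov's inequality for $\varsigma$ now gives
$$
\mathbb P(\nu_j(c)>n)\lesssim\frac{(1+b(c))F_j(c)}{\sqrt{n+1}},
$$
and this also holds for $n=0$. Monotonicity of $F_j$ gives (C.1). For (C.2), use
$$
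(1+b(c))F_j(c)\le1+\Delta_j+\sup_{y>0}\beta ye^{-8\beta y^2}\le D_j .
$$

Now let $c<\epsilon/2$, and put $c'=3\epsilon/4$. A score of at most $c$ after time $n$ forces the walk for level $c'$ above $b(c')+\epsilon n/4$. Since $\theta_j(c')\ge2\epsilon$, this has probability at most $F_j(c')e^{-\epsilon^2n/2}$. Both bounds follow, because $c'\le p_i$. ∎

### C.2. Costs on the Absorbing Event

On $Q_i$, each $j\ne i$ satisfies $N_j(T)\le\min\{T,\nu_j(M_i)\}$, and every other minimum is below $p_i$. Condition on $M_i$, sum (C.1) over $n<T$, and use independence:
$$
\mathbb E[N_j(T);Q_i]\lesssim\sqrt T\,\mathbb E[1+b(M_i)]\,F_j(p_i)\prod_{l\ne i,j}F_l(p_i)\lesssim\rho_iD_i\sqrt T .
$$
Summing over $j\ne i$ proves Theorem 5(a).

### C.3. Separation of the Rare Trajectories

We now prove Theorem 5(b). Let $n=N_i(T)-1$. If $n\ge1$, the last pull of arm $i$ shows that $\widehat p_i(n)\ge\widehat p_1(m)$ for some $1\le m\le T$. The bounds on $n$ derived below are trivial when $n=0$.

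*Case $T\le\beta$.* Take $E_i$ to be the whole sample space, and let $w=\max_j\max_{u\le T}|W_j(u)|$. The score comparison gives
$$
\delta_in\le\Delta_1\frac{m-n}{m+\beta}+W_i(n)-W_1(m)\frac{n+\beta}{m+\beta}\le h\Delta_1+3w .
$$
By Doob's inequality and (A.3), $\|w\|_2\lesssim\sqrt T\lesssim D$. Together with $N_i(T)\le T$, this proves the second-moment bound.

Moreover $T\le2\Lambda D/\delta_i$, so $T\le2\Lambda\mu_i$. By (A.4), $T\mathbb P(Q_i)\lesssim\Lambda e^{-8\Lambda}\mu_i$, which proves the last claim.

*Case $T>\beta$.* Now $D\le D_1\le2D$. Take $E_i=\{L_1<\delta_i/2\}$. Then $Q_i\subseteq E_i^c$, and (A.2) and (A.4) give
$$
\mathbb P(E_i^c)\le e^{-2\delta_i\Delta_i}\lesssim e^{-2\Lambda}.
$$
On $E_i$, the inequality $\widehat p_i(n)\ge M_1$ implies $\delta_in/2\le b(M_1)+W_i(n)$. Hence
$$
\delta_in/4\le b(M_1)+\sup_{u\ge0}\{W_i(u)-\delta_iu/4\}.
$$
By (A.1) and (A.2), the right side has $L^2$ norm $\lesssim D+1/\delta_i\lesssim D$. This proves the second-moment bound.

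If $T\le D/\delta_i$, the last claim holds because both of its terms lie in $[0,T\mathbb P(E_i^c)]$. So assume $\mu_i=D/\delta_i$. On $Q_i^c$ we have $N_i(T)\le\min\{T,\nu_i(M_{-i})\}$. Both $M_{-i}$ and $E_i$ are independent of stream $i$. We split according to the value of $M_{-i}$.

- The event $M_{-i}\le p_i+1/D_i$ has probability $\lesssim\rho_i$ by Lemma A.2(c). By (C.2), it contributes $\lesssim\rho_iD_i\sqrt T$.
- If $M_{-i}=c\in(p_i+1/D_i,p_1)$, Wald's identity gives $\mathbb E\nu_i(c)\le\mathbb E\tau_i(c)\le(b(c)+1)/(c-p_i)\le D_i^2$.

Adding part (a), we obtain
$$
\big|\mathbb E[N_i(T);E_i^c]-T\mathbb P(Q_i)\big|\lesssim\sqrt{T\rho_i\cdot\rho_iD_i^2}+D_i^2e^{-2\delta_i\Delta_i}.
$$
By (A.5), this is $\lesssim e^{-\Lambda}(T\rho_i+\mu_i)$. ∎

## D. Nonasymptotic Regret Envelope

This section proves Parts 1 and 3 of Theorem 1.

### D.1. Upper Bound

If $\delta_iD\ge1$, Theorem 5(b) gives $\mathbb EN_i(T)\lesssim T\rho_i+\mu_i$.

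Suppose instead that $\delta_iD$ is at most a constant. If $T\le\beta$, then $T\le2D^2$, so $\mu_i$ has order $T$. If $T>\beta$, then $\delta_iD_1$ is bounded, so $\rho_i$ is bounded below by (A.4). Thus
$$
\delta_iD=O(1)\quad\Longrightarrow\quad T=O(T\rho_i+\mu_i). \tag{D.1}
$$
The trivial bound $N_i(T)\le T$ therefore covers $\delta_iD<1$.

### D.2. Lower Bound

*Step 1. The case $T\le4KD^2$.* Here $T\rho_i\lesssim\min\{T,D^2e^{-8\delta_iD}\}\lesssim\mu_i$. So it suffices to show $\mathbb EN_i(T)\gtrsim\mu_i$. Since $N_i(T)\ge1$, we may assume that $T$ exceeds a large constant. In particular $D\ge3$.

Let $m=\lfloor T/K\rfloor$ and $c=p_1+(\Delta_1-\sqrt m)/(m+\beta)$. By the Berry–Esseen theorem, with probability $\gtrsim1$ every $j\ne i$ has $W_j(m)<-\sqrt m$. On this event $\tau_j(c)\le m$ for all $j\ne i$.

For arm $i$, the inequality $\widehat p_i(u)\ge c$ is equivalent to
$$
\delta_iu-W_i(u)\le\Delta_1\frac{m-u}{m+\beta}+\sqrt m\,\frac{u+\beta}{m+\beta}.
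$$
For $u\le m/2$, the right side is $\gtrsim h\Delta_1+(1-h)\sqrt T$. Since $h\beta=(1-h)T$, either $h\Delta_1\ge D/3$ or $(1-h)T\ge D^2/9$. In the second case $(1-h)\sqrt T\gtrsim D$. So the right side is at least $\gamma_1D$ for a constant $\gamma_1>0$.

Choose a constant $\gamma_2>0$ so small that $n=\lfloor\gamma_2\mu_i\rfloor$ satisfies $n\le m/2$ and $\delta_in+\sqrt n\le\gamma_1D$. By Kolmogorov's inequality, $\max_{u\le n}|W_i(u)|\le\sqrt n$ with probability at least $3/4$. On that event $\tau_i(c)>n$.

The two events are independent. On their intersection we also have $T-\sum_{j\ne i}\tau_j(c)\ge m>n$. Lemma 3 then gives $N_i(T)\ge n+1\ge\gamma_2\mu_i$.

*Step 2. The case $T>4KD^2$.* By (A.3), $T>\beta$ and $D_1\le2D$. Let $T_0=\max\{K,\lceil D_1^2\rceil\}$. Then $\beta<T_0\le\min\{T,KD_1^2\}$, and the effective margin at $T_0$ is at least $D_1/2$. So Step 1 applies at $T_0$, and
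$$
\mathbb EN_i(T)\ge\mathbb EN_i(T_0)\gtrsim\min\{D^2,D/\delta_i\}. \tag{D.2}
$$
Theorems 4(b) and 5(a) give $T\rho_i\lesssim\mathbb EN_i(T)+\sqrt{T\rho_i\cdot\rho_iD_i^2}$. Using (A.5) and (D.2), we deduce
$$
T\rho_i\lesssim\mathbb EN_i(T)+\rho_iD_i^2\lesssim\mathbb EN_i(T).
$$
If $\delta_iD\ge1$, then (D.2) also gives $\mu_i\lesssim\mathbb EN_i(T)$. Otherwise $\rho_i\gtrsim1$, so $\mu_i\lesssim T\rho_i$. This proves Part 1. ∎

### D.3. Bounded Regularization and Pure Greedy

Splitting over the absorbing events gives
$$
R(T)-R_{\rm linear}(T)=\sum_i\sum_{j\ne i}(\delta_j-\delta_i)\,\mathbb E[N_j(T);Q_i]. \tag{D.3}
$$
By Theorem 5(a), its absolute value is $\lesssim\delta_K\sqrt T\sum_i\rho_iD_i$. By (A.4), $\rho_iD_i\lesssim D_1$. If $D_1$ is bounded, then $\rho_K$ is bounded below, so $R_{\rm linear}(T)$ has order $\delta_KT$. This proves Part 3. ∎

*Remark (the order $\sqrt T$ is optimal).* Consider pure greedy on a fixed two-arm instance with $p_2=l/m$ rational. The term $\mathbb E[N_1(T);Q_2]$ in (D.3) is at most $\sum_nn\,\mathbb P(S_1(n)\le p_2n)<\infty$.

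With positive probability, arm 1 starts with $l$ successes and $m-l$ failures, and its score never falls below $p_2$. Then $Q_1$ occurs. Independently, $S_2(n)>p_2n$ for all $1\le n\le T$ with probability of order $T^{-1/2}$ (Feller, 1971, XII.7). On both events together, $N_1(T)\le m$. So (D.3) has exact order $\sqrt T$.

## E. First-Order Asymptotics

This section proves Part 2 of Theorem 1 and Corollary 2. We will show that
$$
\mathbb EN_i(T)=G_i(t_*)+o(T)\quad(i\le k),\qquad \mathbb E[N_i(T);E_i]=n_i(t_*)+o(\mu_i)\quad(i>k). \tag{E.1}
$$
It suffices to prove this along a further subsequence of any given subsequence. We may therefore assume that either $T=o(D^2)$ or $T/D^2\to\bar t\in(0,\infty]$.

### E.1. The Brownian Quantities

The time $H_j(c)$ is the first passage below $c$ of the continuous score
$$
u\mapsto\frac{p_ju+\sigma Z_j(u)+\alpha}{u+\beta}.
$$
Hence $H_j$ is nonincreasing, and strictly decreasing wherever it is positive and finite. Its law is continuous in $c$, so it is almost surely continuous at each fixed $c$.

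Let $m_j(u)$ be the infimum of this score on $(0,u]$. Then $\chi(t)$ lies between $\min_{j\le k}m_j(t/k)$ and $\max_{j\le k}m_j(t/k)$. Also
$$
b(m_j(n))=\sup_{0<u\le n}\frac{\Delta_ju-\beta\sigma Z_j(u)}{u+\beta}>0\quad\text{almost surely.}
$$
The $L^2$ norm of $\sup_{u\le n}\beta|Z_j(u)|/(u+\beta)$ is $\lesssim\sqrt n$ by Doob's inequality. It is also $\lesssim\sqrt\beta$, because $\sqrt\beta Z_j(u)/(u+\beta)$ is a Brownian bridge in the time $u/(u+\beta)$.

Put $b_0(n)=\Delta_1n/(n+\beta)$. We have $\min\{T,\beta\}\le2h\beta$ and $\delta_k\sqrt{h\beta}\le\delta_kD=O(1)$. Therefore, uniformly for $t\le T$,
$$
\|b(\chi(t))-b_0(t/k)\|_2\lesssim\delta_kh\beta+\sqrt{h\beta}=O(\sqrt{h\beta}). \tag{E.2}
$$

Strict monotonicity of the $H_j$ makes $\chi$ continuous. So $B$ is positive, continuous and nondecreasing. The map $t\mapsto t+\sum_{i>k}n_i(t)$ is then continuous and strictly increasing, with values between $t$ and $Kt/k$. This shows that $t_*$ is well defined.

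The other $H_j$ are almost surely continuous at the independent level $m_i(u)$. Hence $\{V_i(t)>u\}$ equals $\{H_{-i}(m_i(u))<t-u\}$ up to a null set, which gives (3). For (4), integrate $\mathbb P(b(\chi(t))>x)$ over $x$. A sum of $k$ independent passage times over a barrier $x$, with a common drift, has the law of one passage time over $kx$.

### E.2. Short Horizons: $T=o(D^2)$

Here $1+\sqrt{h\beta}\le1+\sqrt T=o(D)$, so $D\sim h\Delta_1$. For $n$ of order $T$, it follows that $b_0(n)$ has order $D$. Then
$$
f_j(n)=\big(1/n+\delta_j/b_0(n)\big)^{-1}
$$
has order $\mu_j$, which tends to infinity. For $j\le k$ we have $f_j(n)\sim n$, because $\delta_jn/b_0(n)=O(T/D^2)$.

**Lemma E.1.** *If $n\in[T/K,T]$ and $\sum_jf_j(n)\sim T$, then $N_j(T)/f_j(n)\to1$ in probability for every $j$.*

*Proof.* For $n'\in[n/2,2n]$, let $c(n')=p_1+\Delta_1/(n'+\beta)$. Then $\tau_j(c(n'))$ is the first $u\ge1$ with
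$$
b_0(n')\,\frac{u}{f_j(n')}-W_j(u)>b_0(n').
$$
Since $\max_{u\le5T}|W_j(u)|=o_{\mathbb P}(D)$, we get
$$
\tau_j(c(n'))/f_j(n')\to1\quad\text{in probability.} \tag{E.3}
$$

Fix $\eta\in(0,1/2)$ and let $n_\pm=(1\pm\eta)n$. Each $f_j$ is increasing and $f_1(n)=n$. So replacing $n$ by $n_\pm$ moves $\sum_jf_j$ by at least $\eta T/K$. With probability tending to one,
$$
\sum_j\tau_j(c(n_-))<T<\sum_j\tau_j(c(n_+)).
$$
Lemma 3 then gives $\tau_j(c(n_-))\le N_j(T)\le\tau_j(c(n_+))$. Since $f_j(n)/n$ is nonincreasing, both ratios $f_j(n_\pm)/f_j(n)$ lie in $[1-\eta,1+\eta]$. Let $\eta\downarrow0$. ∎

Take $n=t_*/k$. By (E.2), $B(t_*)\sim b_0(n)$, so $n_i(t_*)\sim f_i(n)$ for $i>k$. Hence $\sum_jf_j(n)\sim T$, and the lemma applies. For $i>k$, Theorem 5(b) gives $\mathbb P(E_i)\to1$ and uniform integrability. This proves the second half of (E.1).

For $i\le k$, bounded convergence gives $\mathbb EN_i(T)\sim n$. The proof of (E.3) also gives $H_j(c(n))/n\to1$ in probability for $j\le k$. By monotonicity,
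$$
V_i(t)\text{ lies between }H_i(c)\text{ and }t-H_{-i}(c)\text{ for every }c. \tag{E.4}
$$
So $V_i(t_*)/n\to1$ in probability. Since $0\le V_i(t_*)\le T$, we get $G_i(t_*)\sim n$. This proves the first half.

### E.3. Long Horizons: $T/D^2\to\bar t\in(0,\infty]$

By (E.2), $B(t_*)=O(D)$. For $i>k$, this gives $n_i(t_*)=O(D/\delta_i)=o(T)$ and $B(t_*)/t_*=O(1/D)=o(\delta_i)$. Hence $\mu_i=D/\delta_i$ eventually, and
$$
t_*\sim T,\qquad\delta_in_i(t_*)\sim B(t_*). \tag{E.5}
$$

*Step 1. Normalization.* Let $g=D^2/(D^2+\beta)$ and $a=g\Delta_1/D$. Since $g=O(h)$, the sequence $a$ is bounded. Pass to a subsequence along which $g\to\bar g$, $a\to\bar a$, $\sigma\to\bar\sigma$, and $\delta_jD\to d_j$ for $j\le k$. We will use two facts.

- If $\bar g=1$, then $\beta=o(D^2)$. So $h\to1$, $D\sim\Delta_1$ and $\bar a=1$.
- If $\bar t=\infty$, then eventually $D_1\le2D$ by (A.3). So $\bar g>0$, and $D_j=O(D)$ for $j\le k$ by (A.4).

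For $y\in\mathbb R$, let $c_y=p_1+(\Delta_1+Dy)/(D^2+\beta)$. Then
$$
\frac{b(c_y)}{D}=a-(1-g)y\to\bar b(y):=\bar a-(1-\bar g)y,\qquad D(c_y-p_j)=a+gy+\delta_jD .
$$

*Step 2. Passage times of the first $k$ arms.* By the theorems of Donsker and Skorokhod, we may assume that $W_j(\lfloor uD^2\rfloor)/D\to\bar\sigma\bar Z_j(u)$ locally uniformly, almost surely, for $j\le k$. Here the $\bar Z_j$ are independent standard Brownian motions. Construct $H_j$ from $Z_j(u)=D\bar Z_j(u/D^2)$. Define
$$
\bar H_j(y)=\inf\{u>0:(\bar a+\bar gy+d_j)u-\bar\sigma\bar Z_j(u)>\bar b(y)\},\qquad\eta_j(y)=\bar H_j(y)/\bar t,
$$
with $\infty/\infty=\infty$. We claim that for each fixed $y$,
$$
\tau_j(c_y)/T\to\eta_j(y),\qquad H_j(c_y)/T\to\eta_j(y) \tag{E.6}
$$
in probability in $[0,\infty]$.

A Brownian path that reaches a fixed line almost surely crosses it at once. So $\tau_j(c_y)/D^2$ and $H_j(c_y)/D^2$ both converge to $\bar H_j(y)$ almost surely. This proves (E.6), except on the event $\{\bar H_j(y)=\infty\}$ when $\bar t=\infty$.

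That event is null unless $\bar a+\bar gy+d_j<0$, in which case $0<c_y<p_j$ eventually. On the event, the limiting path has negative drift and its supremum is strictly below the barrier. Since $\bar Z_j(u)/u\to0$, it follows that $H_j(c_y)=\infty$ eventually. For $\tau_j$, (C.2) gives
$$
\mathbb P\big(xD^2<\tau_j(c_y)<\infty\big)=O(x^{-1/2}),\qquad x\ge1 .
$$
Letting $x\to\infty$ shows that $\mathbb P(\tau_j(c_y)<\infty,\ \bar H_j(y)=\infty)\to0$. This completes (E.6).

*Step 3. Passage times of the other arms.* Let $i>k$. Then $c_y-p_i\sim\delta_i$, because $c_y-p_1=O(1/D)$. For fixed $x$,
$$
\max_{u\le xD/\delta_i}|W_i(u)|=O_{\mathbb P}\big(\sqrt{D/\delta_i}\big)=o_{\mathbb P}(D).
$$
Therefore, in probability,
$$
\delta_i\tau_i(c_y)/D\to\bar b(y)^+,\qquad\tau_i(c_y)/T\to0. \tag{E.7}
$$
Passing to a further subsequence, we may assume that (E.6) and (E.7) hold almost surely for all rational $y$.

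*Step 4. The terminal level.* Each $\eta_j$ is nonincreasing, and strictly decreasing wherever it is positive and finite. As $y\to\infty$, either the barrier becomes negative or the drift tends to $+\infty$. So $\eta_j(y)\to0$.

As $y\to-\infty$, we have $\eta_j(y)\to\infty$. Indeed, if $\bar g>0$, the drift tends to $-\infty$ and the barrier is eventually at least $1$ by Step 1. Then $\bar H_j(y)=\infty$ eventually. If $\bar g=0$, then $\bar t<\infty$, the drift is constant, and the barrier tends to $\infty$.

So there is a finite random $y_*$ such that $\sum_{j\le k}\eta_j(y)>1$ for $y<y_*$ and $\sum_{j\le k}\eta_j(y)<1$ for $y>y_*$.

*Step 5. Arms $i>k$.* Take rationals $y<y_*<y'$. By Lemma 3 and (E.5)–(E.7), eventually
$$
\tau_i(c_{y'})\le N_i(T)\le\tau_i(c_y),\qquad c_y\le\chi(t_*)\le c_{y'} .
$$
Let $y\uparrow y_*$ and $y'\downarrow y_*$. The second pair of inequalities gives $b(\chi(t_*))/D\to\bar b(y_*)$, and this limit is nonnegative. The first pair then gives $\delta_iN_i(T)/D\to\bar b(y_*)$.

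Both $b(\chi(t_*))/D$ and $\delta_iN_i(T)\mathbf 1_{E_i}/D$ are bounded in $L^2$, by (E.2) and Theorem 5(b). Also $\mathbb P(E_i)\to1$. So their expectations have the same limit. With (E.5), this is the second half of (E.1).

*Step 6. Arms $i\le k$.* Put $\phi=1-\sum_{j\le k,\,j\ne i}\eta_j$. By Lemma 3 and (E.4), any limit point $x$ of $N_i(T)/T$ or of $V_i(t_*)/T$ lies between $\eta_i(y)$ and $\phi(y)$ for every rational $y$. We have $\phi<\eta_i$ to the left of $y_*$, and $\eta_i<\phi$ to the right. Hence
$$
\eta_i(y_*+)\le x\le\eta_i(y_*-),\qquad\phi(y_*-)\le x\le\phi(y_*+).
$$
The law of $\bar H_j(y)$, including its mass at infinity, is continuous in $y$. So each monotone function $\eta_j$ is almost surely continuous at any fixed point. By independence, $\eta_i$ and $\phi$ almost surely have no common jump.

One of the two intervals above is therefore a single point. Thus $N_i(T)/T$ and $V_i(t_*)/T$ have the same limit. Bounded convergence gives the first half of (E.1).

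### E.4. Regret Synthesis

*Proof of Theorem 1, Part 2.* For $i\le k$, Part 1 and (D.1) show that $\mathbb EN_i(T)$ has order $T$. So (E.1) gives $\mathbb EN_i(T)\sim G_i(t_*)$. For $i>k$, (E.1) and Theorem 5(b) give
$$
\mathbb EN_i(T)=T\mathbb P(Q_i)+n_i(t_*)+o(T\rho_i+\mu_i).
$$
By Part 1, the error is $o(\mathbb EN_i(T))$. ∎

*Proof of Corollary 2.* Since $\beta=O(\Delta_1)$, we have $\min\{T,\Delta_1\}=O(D)$, so $D\to\infty$. Pass to a subsequence on which Part 2 applies for some $k$, and on which either $T=o(D^2)$ or $D^2=O(T)$.

Suppose $T=o(D^2)$. Lemma E.1 applies to both $n_0$ and $t_*/k$. By Section E.2, $f_i(n_0)\sim G_i(t_*)$ for $i\le k$ and $f_i(n_0)\sim n_i(t_*)$ for $i>k$. For suboptimal $i\le k$, the additional term $T\mathbb P(Q_i)\le Te^{-8\delta_i\Delta_1}$ is $o(f_i(n_0))$.

Suppose $D^2=O(T)$. Then $\Delta_1^2=O(T)$ and $D\sim\Delta_1$. So the first $k$ arms are exactly the optimal ones. For $i>k$, (E.2) and (E.5) give $\delta_in_i(t_*)\sim\Delta_1$. Also
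$$
\delta_if_i(n_0)=\frac{\Delta_1}{1+\Delta_i/(\delta_in_0)}\sim\Delta_1 .
$$
In both cases (2) gives the claim. ∎

## F. Calibration

*Proof of Proposition 6.* For $i>k$ we have $\rho_i\le\rho_{k+1}=e^{-k\theta\Delta_{k+1}}$. By Part 1, the regret on the fixed instance has order
$$
Te^{-k\theta\Delta_{k+1}}+\min\{T,D\}.
$$

Consider any parameter sequence with $R(T)=O(\log T)$. Then $D=O(\log T)$. By (A.3), $D_1\le2D$ eventually, and so $\beta=o(T)$. The exponential term forces
$$
\Delta_{k+1}=\Delta_1+\beta\delta\ge(1-o(1))\frac{\log T}{k\theta}. \tag{F.1}
$$
Hence $D\to\infty$ and $T/D^2\to\infty$. Part 2 and (E.5) give
$$
R(T)\sim R_{\rm linear}(T)+(K-k)B(t_*),\qquad t_*\sim T. \tag{F.2}
$$
Any feasible choice with $\Delta_{k+1}=\log T/(k\theta)$ has $R(T)=O(\log T)$ and $R_{\rm linear}(T)=O(1)$.

*Fixed tilt.* Here $\beta=O(\Delta_1)$, so (E.2) gives
$$
B(t_*)\sim\Delta_1=\Delta_{k+1}\,\frac{1-p_1\zeta}{1-p_{k+1}\zeta}.
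$$
Equations (F.1) and (F.2) give the lower bound. The choice $\Delta_{k+1}=\log T/(k\theta)$ attains it.

*All feasible parameters.* The function $\Psi$ increases with the drift. For $\beta>0$, formula (4) and Brownian scaling therefore give
$$
B(t_*)\ge\sqrt\beta\int_0^\infty\Psi(t_*/\beta;\,kx,-x)\,dx,
$$
with equality when $\Delta_1=0$. As $t_*/\beta\to\infty$, the integral converges to
$$
\int_0^\infty e^{-2kx^2/\sigma^2}dx=\sigma\sqrt{\frac{\pi}{8k}}
$$
by monotone convergence. By (F.2), the choice $\Delta_1=0$, $\beta=\log T/(k\theta\delta)$ has the stated regret.

Conversely, any sequence with $R(T)=O(\sqrt{\log T})$ has $\Delta_1\le2D=O(\sqrt{\log T})$. Then (F.1) forces $\beta\ge(1-o(1))\log T/(k\theta\delta)$. The bound on $B(t_*)$ and (F.2) give the matching lower bound. ∎
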